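# Metastable cooperator cores and their melting in evolutionary games on random regular networks of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulations of deterministic imitation on networks show frozen domains of cooperators, and suggest that these domains withstand noise up to a critical temperature. In this work, we prove a transition of this kind for the Fermi rule on random $k$-regular networks. The payoffs are $R=1$, $P=0$, $0<T<(1+\sqrt5)/2$ and $S=-h/k$, where $h$ is a sufficiently large constant and $k$ is large in terms of $T$ and $h$. This range includes Stag Hunt games and strict Prisoner's Dilemmas. The network contains exponentially many sets of nodes, or cores, that are metastable at every effective temperature $\theta\le 1/(3Tk\ln k)$. If the cooperators initially occupy one core, they hold 99% of it for a time exponential in the population size, without invading the rest. For $\theta\ge 24\ln k/(Tk)$, the same initial states die out in logarithmic time. In the Prisoner's Dilemma, the largest density sustainable for an exponential time, starting from at most 90% of cooperators, is discontinuous at a positive and finite temperature. The metastable states are specially chosen: we do not show that they exist at small degree or are reached from random initial conditions.

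## I. Introduction

Cooperators who would disappear from a well-mixed population can survive on a network by clustering together [1]. How this protection responds to irrational choices is usually studied with the Fermi rule, in which an effective temperature sets the probability of copying a less successful neighbor [2].

When such choices are forbidden, cooperation often rests on a rigid structure. Gómez-Gardeñes et al. [3] found cores of permanent cooperators surrounded by fluctuating nodes, and related their stability to hubs and cycles. Floría et al. [4] built networks around this picture and described the onset of network reciprocity as a phase transition. Homogeneous networks with few short cycles appear much less favorable. In simulations on random regular graphs of degree four, Vukov et al. [5] found that the largest temptation compatible with cooperation tends to $T=1$ as the noise vanishes.

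More recently, Khalil, Leyva, Almendral and Sendiña-Nadal [6] observed frozen domains with an oscillating frontier on random regular graphs at zero temperature, and called them quasi-absorbing states. Their simulations, at degree three, suggest that these states remain metastable up to a positive temperature and then disappear discontinuously. A simulation of limited duration cannot settle this, because erosion at rate $e^{-\mathrm{const}/\theta}$ would look the same. In a true metastable phase, the domains have to repair the damage done by the noise.

Rigorous results on these games mostly concern weak selection [7,8], or networks designed to favor cooperators [9]. For spin systems on random graphs, stable local optima and traps formed by dense subgraphs have been established [10,11]. Those arguments rely on an energy function, which is not available for imitation.

Here we prove that self-repairing domains exist on random regular networks of large degree $k$, for $T$ below the golden ratio and $S=-h/k$ with $h$ a large constant. There are exponentially many of them, and they melt at a temperature $k^{-1+o(1)}$. They are built from hubs and low-degree connectors, so the cooperators occupy a heterogeneous subnetwork of a homogeneous network. We find them by combining a second moment with concentration, an idea due to Frieze [12]. Our analysis of their repair adapts the decoding of expander codes by Sipser and Spielman [13].

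Section II defines the model. Section III states the results and the properties of the network that we need. Section IV proves metastability at low temperature, Section V proves the extinction results, and Section VI concludes. The random graph estimates are in the appendices.

## II. Model definition

The players occupy the set $\Sigma$ of $N$ nodes of a uniformly random simple $k$-regular graph $G$, with adjacency matrix $\mathcal A$. For $U\subset\Sigma$, let $d_U(v)$ be the number of neighbors of $v$ in $U$, and $e(U)$ the number of edges inside $U$. The state is the set $\mathcal C$ of cooperators, with density $\rho=|\mathcal C|/N$.

We take $R=1$ and $P=0$. A node with $m=d_{\mathcal C}(v)$ cooperating neighbors earns

$$
g_v=\begin{cases} m+(k-m)S, & v\in\mathcal C,\\ Tm, & v\notin\mathcal C.\end{cases}
$$

For $S<0$, the game is a Stag Hunt if $0<T<1$ and a Prisoner's Dilemma if $T>1$. The dynamics has two steps:

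(i) Each node $v$ is activated at rate one and chooses a neighbor $w$ uniformly.

(ii) It copies $w$ with probability

$$
\frac{1}{1+e^{-\beta(g_w-g_v)}},\qquad \beta=\frac1{Tk\theta}.
$$

At $\theta=0$, this probability is $1$, $1/2$ or $0$ according to the sign of $g_w-g_v$. This is the model of Ref. [6], with its elementary steps performed at the times of a Poisson process of rate $N$. We write $\mathcal L$ for the generator. A property of $G$ holds *with high probability* (whp) if its probability tends to one as $N\to\infty$ at fixed $k$.

## III. Theoretical description

### A. Metastable states and transition points

**Theorem 1.** Let $0<T<(1+\sqrt5)/2$, $h\ge h_0(T)$, $k\ge k_0(T,h)$ and $S=-h/k$. There are $c'>0$ and $0<\delta<1/(16k)$ such that, whp, $G$ contains $2^n$ sets $K_1,\dots,K_{2^n}$, each of $n=\delta N+O(1)$ nodes, with the following property. If

$$
0\le\theta\le\theta_1:=\frac1{3Tk\ln k}
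$$

and $\mathcal C_0=K_i$, then with probability at least $1-e^{-c'N}$, for all $t\le e^{c'N}$,

$$
|\mathcal C_t\cap K_i|\ge0.99\,n,\qquad |\mathcal C_t|\le4n,\qquad |\mathcal C_t\cap K_{i'}|\le\tfrac23n\quad\text{for all } i'\ne i .
$$

The last inequality shows that the $2^n$ metastable states are distinct.

We say that cooperation *dies out quickly* from a class of states if, for some $C'$ independent of $N$, the following holds whp. From every state in the class, $\mathcal C_t$ is empty at time $C'\ln N$ with probability at least $1-2/N$.

**Theorem 2.** Let $T>0$, $h\ge500$ and $S=-h/k$, with $k$ large in terms of $T$ and $h$. Cooperation dies out quickly:

(a) from $\rho\le1/(2k^2)$, at every $\theta\ge0$;

(b) from $\rho\le1/(4k)$, if $\theta\ge24\ln k/(Tk)$;

(c) from $\rho\le0.9$, if $T>1$ and $\theta$ is at least a finite value $\theta_2(T,h,k)$.

For a larger cost of cooperation, we have instead:

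(d) if $T\ge1$ and $-1\le S\le-4\cdot10^4/\sqrt k$, cooperation dies out quickly from $\rho\le0.9$ at every $\theta\ge0$.

We take $h_0\ge500$. Part (b) then applies to the states of Theorem 1, and locates their melting temperature within a factor of order $\ln^2k$. Part (d) shows that, in the Prisoner's Dilemma, $S$ must tend to zero as the degree grows.

Call a density *sustainable* if, for some $c'>0$, whp there is a state with $\rho\le0.9$ from which $\rho$ stays at or above that density until time $e^{c'N}$, with probability tending to one. Let $\rho^*(\theta)$ be the supremum of the sustainable densities.

**Corollary 3.** Under the assumptions of Theorem 1, with $T>1$, we have $\rho^*>0$ for $\theta\le\theta_1$ and $\rho^*=0$ for $\theta\ge\theta_2$. Moreover, $\rho^*$ takes no value in $(0,1/(2k^2))$. Hence it is discontinuous at $\theta_c=\sup\{\theta:\rho^*(\theta)>0\}\in[\theta_1,\theta_2]$.

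### B. Choice of the parameters

A core will be a bipartite graph with *hubs* of degree $M$ and *connectors* of degree $j$. It has $r=jM/(j+M)$ edges per node.

At the density where such subgraphs first appear in $G$, defectors with up to about $r$ neighbors in the core are common. Connectors resist them if $j>Tr$, and hubs resist defecting connectors if $M>Tj$. Since $1/r=1/j+1/M$, these two conditions require $1/T+1/T^2>1$. This is the origin of the golden ratio.

Precisely, for $h\ge h_0(T)$ there are integers $j,M,\gamma$ such that

$$
j-h\ge T(r+2\gamma)+2,\qquad M-h\ge Tj+11,\qquad j\ge r+2\gamma, \tag{1}
$$

$$
\gamma\ge400\,(2+r/\gamma),\qquad r\ge2\gamma,\qquad h\ge2\gamma+2, \tag{2}
$$

and such that every integer $\ell$ with $h-2\gamma-2<\ell<r+1$ satisfies

$$
\ell-b(\ell)\ge\gamma+5,\qquad\text{where } b(\ell)=\Big\lceil\frac{\ell+2\gamma+2-h}{T}\Big\rceil . \tag{3}
$$

To see this, choose $h'>\max(1-T,0)$ and $j'>h'+T$ with $1/j'+1/(h'+Tj')>1$. This is possible because the left side tends to $2$ (for $T\le1$) or to $1/T+1/T^2$ (for $T>1$) as $h'$ and $j'$ approach their lower bounds. Define $M'$ by $1/j'+1/M'=1$, so that $M'>h'+Tj'$.

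Put $j=\lfloor j'h/h'\rfloor$, $M=\lfloor M'h/h'\rfloor$ and $\gamma=\lfloor\varsigma r\rfloor$. Then $r=h/h'+O(1)$. For small fixed $\varsigma>0$ and large $h$, conditions (1) and (2) hold. Up to rounding, (3) is linear in $\ell$. At the two endpoints, its left side equals $(h'-2\varsigma)r+O(1)$ and $(h'-1+T-2\varsigma)r/T+O(1)$. Hence (3) holds too.

We next fix a small $\eta\in(0,10^{-3})$, specified in Section IV D, and set

$$
x=k^{-1/(r+\eta-1)},\qquad \delta=x/k=x^{r+\eta}.
$$

Let $n$ be the largest multiple of $j+M$ not exceeding $\delta N$. We often use $1/k\le x^{r-1}$ and $N/k\approx n/x$.

The parameters are chosen in the order $T,h,\eta,k,N$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $T$ and $h$ and may change from line to line. The symbol $o(1)$ refers to $k\to\infty$, so that $x=o(1)$. The constants $c',c'',C'$ may depend on everything except $N$.

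### C. Structure of the network

For $U\subset\Sigma$, let $Y_b(U)=\{y\notin U:d_U(y)\ge b\}$.

**Lemma 4.** For large $k$, the following hold whp.

(N1) All eigenvalues of $\mathcal A$ except the largest have modulus at most $2\sqrt k$.

(N2) We have $e(U)\le\alpha|U|$ whenever $|U|\le\rho_1N$, for each of the pairs

$$
(\alpha,\rho_1)=(r+2\eta,\,3\delta),\quad(2+r/\gamma,\,x^\gamma/k),\quad(3,\,k^{-2}),\quad(\ln k,\,1/k).
$$

(N3) If $n/2\le|U|\le2n$ and $1\le b\le r-1$, then $|Y_b(U)|\le Cx^bN$. Moreover, every $Z$ disjoint from $U$ with $|Z|\le n$ satisfies

$$
ckx^b|Z|-Cn\ln k\le\sum_{z\in Z}d_{Y_b(U)}(z)\le Ckx^b|Z|+Cn\ln k .
$$

A *template* is a simple bipartite graph $H$ on $n$ nodes of $\Sigma$, with hubs of degree $M$ and connectors of degree $j$, such that

$$
|\Gamma(A)|\ge(M-2)|A|\quad\text{for every set $A$ of at most $\varepsilon_0n$ hubs.} \tag{4}
$$

Here $\Gamma(A)$ is the set of neighbors of $A$ in $H$. A template is a *core* if all but at most $\eta n$ of its $rn$ edges belong to $G$.

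**Lemma 5.** There is $\varepsilon_0(T,h)>0$ such that, for large $k$, whp $G$ has $2^n$ cores, any two of which share fewer than $n/2$ nodes.

These lemmas are proved in Appendices A and B. The node sets of the cores are the $K_i$ of Theorem 1.

### D. Exit times

**Lemma 6.** Consider a finite Markov jump process with total rate at most $C'N$. Let $f$ be a function that increases by at most $C'$ in one jump and starts from $f\le aN$. Suppose that, before a stopping time $\tau$, its drift is at most $-c'N$ whenever $f\ge aN$, even if decrements are truncated at $C'$. Then for $a'>a$ there is $c''>0$ such that $f$ exceeds $a'N$ by time $\min(\tau,e^{c''N})$ with probability at most $e^{-c''N}$.

*Proof.* For small fixed $\lambda>0$, Taylor expansion gives $\mathcal Le^{\lambda f}\le0$ when $f\ge aN$. Otherwise, $\mathcal Le^{\lambda f}$ is at most a constant times $Ne^{\lambda aN}$. Dynkin's formula and Markov's inequality bound the probability of exceeding $a'N$ by time $\min(\tau,t)$ by a constant times $(1+Nt)e^{-\lambda(a'-a)N}$. ∎

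## IV. Low effective temperature

We now prove Theorem 1. Fix a graph satisfying Lemmas 4 and 5, and one of the cores $H$, with node set $K$. Start from $\mathcal C_0=K$.

Since $\beta\ge3\ln k$, a player copies a neighbor who earns at least one unit less with probability at most $k^{-3}$. A cooperator with $m$ cooperating neighbors earns at least $m-h$, and at most $m-h+1$ if $m\le k/h$.

### A. The core and its frontier

Starting from $K$, repeatedly add any node with at least $r+1$ neighbors in the current set. After $t\le n$ additions, (N2) gives

$$
(r-\eta)n+(r+1)t\le(r+2\eta)(n+t).
$$

Hence the procedure stops at a set $K^+$ with $|K^+|\le(1+6\eta)n$. By (N2) again, $K^+$ spans at most $C\eta n$ edges that are not in $H$.

The nodes of $\Omega=\Sigma\setminus K^+$ are called *outer*. An outer node has *level* $\ell(y)=d_{K^+}(y)<r+1$. It is *low* if $\ell(y)\le h-2\gamma-2$, and *high* otherwise. Write $Y_b=Y_b(K^+)$. Nodes of level $\ell\ge3$ belong to $Y_{\ell-2}$, so for every $\ell$ there are at most $Cx^{\ell-2}N$ nodes of level $\ell$.

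We compare the outer cooperators with an auxiliary set $\xi$ of low nodes. Each low node $y$ has two independent Poisson clocks. The first, of rate $\ell(y)/k$, puts $y$ in $\xi$. The second, of rate $1/2$, removes it. We start $\xi$ from its stationary product measure, in which $\mathbb P(y\in\xi)\le2\ell(y)/k$. The coupling with the game is as follows.

- A defector at a low node copies a cooperator in $K^+$ only at a ring of its first clock. This is possible because such copies have rate at most $\ell(y)/k$.
- While a cooperator at a low node turns into a defector at rate at least $1/2$, it does so at every ring of its second clock.

All remaining transitions are run independently.

Set $\kappa(y)=\max(d_\xi(y)-\gamma,0)$ on $\Omega$, and $\kappa=0$ on $K^+$. We call $\xi$ *typical* if

$$
|\xi|\le2.1n,\qquad\sum_y\kappa(y)^2\le Ckx^\gamma n,\qquad\sum_{y\in\xi}\kappa(y)\le Cx^\gamma n, \tag{5}
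$$

$$
\#\{y\in\Omega:\ell(y)+d_\xi(y)>r+\gamma\}\le xn,\qquad|\xi\cap K_i|\le n/10\ \text{ for all } i. \tag{6}
$$

**Lemma 7.** With probability at least $1-e^{-c'N}$, the set $\xi$ is typical at all times up to $e^{c'N}$.

*Proof.* By (N3), all but $x^\gamma n$ outer nodes have $d_{Y_1}(y)\le Ckx$. At those nodes, the mean of $d_\xi(y)$ is at most $Cx$. Therefore $\mathbb P(d_\xi(y)\ge i)\le(Cx)^i/i!$ and $\mathbb E\kappa(y)^2\le Cx^{\gamma+1}$. At the remaining outer nodes, the mean is at most $2(r+1)$ and $\mathbb E\kappa(y)^2\le C$.

Also, $\mathbb E|\xi|\le2|K^+|$, and $\kappa(y)$ is independent of the event $y\in\xi$. Hence the bounds (5) hold in expectation, with room to spare. The first quantity in (6) has mean at most

$$
x^\gamma n+C\sum_\ell x^{\ell-2}N\,x^{r+\gamma-\ell}=O(x^{\gamma-3}n).
$$

Changing $\xi$ at one node changes each of these four quantities by an amount bounded independently of $N$. The bounded differences inequality makes their failure probabilities exponentially small. The last bound in (6) fails with probability at most $2^n\cdot2^n(C/k)^{n/10}\le4^{-n}$.

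Finally, $\xi$ is stationary and jumps at rate at most $CN$. The probability of meeting an atypical set by time $t$ is thus at most $1+CNt$ times its stationary probability. ∎

### B. Stability of the frontier

Let $F=\mathcal C\cap\Omega$, and let $X=F\setminus\xi$ be the outer cooperators that $\xi$ does not account for. Initially $X$ is empty. Put $\nu=x^{\gamma-1}n$. Throughout this subsection and the next, we assume that

$$
\xi\text{ is typical},\qquad|\mathcal C\cap K|\ge0.99n,\qquad|X|\le\nu/2. \tag{7}
$$

In particular, $|F|\le3n$.

Let $B=\{y\in\Omega:d_X(y)>\gamma\}$. We claim that

$$
|B|\le|X|/100. \tag{8}
$$

Otherwise, choose $B'\subset B$ with $|X|/100<|B'|\le|X|$. By (2),

$$
e(B'\cup X)>\gamma|X|/200\ge(2+r/\gamma)|B'\cup X|,
$$

which contradicts (N2).

Call an outer node *crowded* if it belongs to $B$ or has $\kappa(y)>0$. A cooperator that is not crowded earns at most $\ell(y)+2\gamma-h+1$. Let $W$ be the set of outer cooperators that are high or crowded, and put

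$$
X_1=X\setminus W,\qquad X_2=(X\cap W)\setminus B.
$$

Since $\xi$ contains only low nodes, (5) gives

$$
|W|\le|X_2|+|B|+O(x^\gamma n)=o(n). \tag{9}
$$

A cooperator in $F\setminus W$ earns at most $-1$, while its defecting neighbors earn a positive amount. **It therefore turns into a defector at rate at least $1/2$, and converts its neighbors at total rate at most $k^{-3}$.**

High cooperators last longer, but they are also removed. Fix a high level $\ell$, and let $b=b(\ell)$. By (3), $1\le b<r-\gamma-4$. Apply the lower bound of (N3) with $U=\mathcal C\cap K$. It shows that all but

$$
Cn\ln k/(kx^b)\le x^\gamma n
$$

outer nodes have at least $ckx^b$ neighbors in $Y_b(U)$.

Consider an uncrowded cooperator of level $\ell$ with this property. At most $r+1+2\gamma$ of its neighbors cooperate. Each defector in $Y_b(U)$ earns at least $Tb\ge\ell+2\gamma+2-h$, which is more than the cooperator earns. Thus, **with $O(x^\gamma n)$ exceptions, an uncrowded cooperator of high level $\ell$ turns into a defector at rate at least $cx^{b(\ell)}$.**

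These rates span several time scales, and we use one function for each. Let $\iota(y)=0$ at low nodes and $\iota(y)=b(\ell(y))+1$ at high nodes. Let $I\le r-\gamma-3$ be the largest value of $\iota$. For $0\le i\le I$, define

$$
\Psi_i=\sum_{y\in X}\Big(2x^{-\min(\iota(y),i)}+\kappa(y)\Big),\qquad\psi_i=x^i\Psi_i,
$$

and set $\psi_{I+1}=0$.

**Lemma 8.** Under (7), $\mathcal L\Psi_i\le-\psi_i/4+5\psi_{i+1}+O(x^\gamma n)$.

*Proof.* A node entering $X$ adds at most $w(y)+\kappa(y)$ to $\Psi_i$, where $w(y)=2x^{-\iota(y)}\le k$. There are four sources of increase.

(i) *A high node copies a node of $K^+$.* By (3) and (5), the contribution to the drift is at most

$$
\frac Ck\sum_{\ell\text{ high}}x^{\ell-2}N\,x^{-b(\ell)-1}+\frac Ck\sum_y\kappa(y)=O(x^\gamma n).
$$

(ii) *An outer node copies an outer cooperator.* Cooperators in $F\setminus W$ contribute $O(n/k^2)$. Those in $W$ contribute at most

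$$
\frac1k\sum_{v\in W}\ \sum_{y\in\Omega,\ y\sim v}\big(w(y)+\kappa(y)\big).
$$

The weights $w$ of low nodes give at most $2|W|$. By (N3) and (3), those of a high level $\ell$ give at most

$$
\frac{2x^{-b(\ell)-1}}k\big(Ckx^{\ell-2}|W|+Cn\ln k\big)=o(|W|)+O(x^\gamma n).
$$

By (N1) and (5), the terms $\kappa$ give at most

$$
\frac{|W|}N\sum_y\kappa(y)+2\sqrt{\frac{|W|}k}\,\|\kappa\|_2\le(1+o(1))|W|+O(x^\gamma n).
$$

The total is at most $4|W|+O(x^\gamma n)$.

(iii) *A node leaves $\xi$ and keeps cooperating.* By the coupling, it belongs to $W$. This event has rate at most $1/2$ and adds $2+\kappa(y)$. The total is at most $|W|+O(x^\gamma n)$.

(iv) *A node enters $\xi$ and raises $\kappa$ at its neighbors in $X$.* By (N3), the total is at most

$$
\frac{r+1}k\sum_{y\in X}d_{Y_1}(y)=o(|X|)+O(x^\gamma n).
$$

We now count the decreases.

- Each $y\in X_1$ disappears at rate at least $1/2$, and contributes at most $-1$.
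- If $y\in X$ has $\kappa(y)>0$, its neighbors leave $\xi$ at total rate $(\gamma+\kappa(y))/2$. It contributes at most $-10-\kappa(y)/2$.
- If $y\in X$ is high and uncrowded, with $\iota(y)\le i$, it contributes at most $-c/x\le-10$, apart from $O(x^\gamma n)$ exceptions.

Every node of $X_2$ with $\iota(y)\le i$ is covered by one of the last two cases. Summing and using (8) and (9),

$$
\begin{aligned}
\mathcal L\Psi_i&\le5|W|-|X_1|-10|X_2|-\frac12\sum_{y\in X}\kappa(y)+10\,\#\{y\in X:\iota(y)>i\}+o(|X|)+O(x^\gamma n)\\
&\le-\frac12\sum_{y\in X}(1+\kappa(y))+10\,\#\{y\in X:\iota(y)>i\}+O(x^\gamma n).
\end{aligned}
$$

The last sum is at least $\psi_i/2$, and the last cardinality is at most $\psi_{i+1}/2$. ∎

### C. Repair of the core

A defecting hub can earn more than all its neighbors, so direct comparison of degrees does not repair it. The repair comes from the frontier. A cooperating connector keeps converting outer neighbors, and occasionally has enough of them at once to outscore the hub. A defector quickly loses its outer cooperating neighbors and has no such advantage.

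**Marked hubs.** Let $A_0$ consist of the hubs $u$ such that $u$, or one of its connectors, has different neighbors in $H$ and in the subgraph of $G$ induced by $K^+$. Then $|A_0|\le C\eta n$.

We maintain a set $A\supset A_0$ of *marked* hubs, starting from $A_0$. For a hub $u$, let $s(u)$ be the number of its connectors in $\Gamma(A\setminus\{u\})$. A hub $u\in A\setminus A_0$ is *free* if $s(u)\le9$. Its connectors outside $\Gamma(A\setminus\{u\})$ are *private*, and together with $u$ they form its *cell*. Distinct cells are disjoint.

Initially and after each transition, we apply the following rules until none applies.

(R1) If a node of $K\setminus(A\cup\Gamma(A))$ has become a defector, mark it if it is a hub. Otherwise, mark one of its hubs.

(R2) Mark any unmarked hub with $s(u)\ge11$.

(R3) Unmark any free hub whose whole cell cooperates.

Consider the function

$$
\Phi_0=|\Gamma(A)|-(M-10)|A|.
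$$

Marking $u$ changes it by $10-s(u)$, and unmarking $u$ changes it by $s(u)-10$. Thus (R2) and (R3) each lower $\Phi_0$ by at least one, and the procedure ends. Afterwards, all nodes of $K\setminus(A\cup\Gamma(A))$ cooperate, and every unmarked hub has at most ten defecting connectors.

If $|A|\le\varepsilon_0n$, then (4) gives $8|A|\le\Phi_0\le10|A|$ and

$$
\sum_{u\in A}s(u)\le2\big(M|A|-|\Gamma(A)|\big)\le4|A|.
$$

The number $n_f$ of free hubs therefore satisfies

$$
n_f\ge0.6|A|-|A_0|. \tag{10}
$$

**Rich defectors.** For $v\in K$, let $q_v=d_F(v)$. Call a defector *rich* if it is an outer node with more than $r+2\gamma$ cooperating neighbors, or a node of $K$ with $q_v>0$. By (6) and (8), there are $o(n)$ rich outer nodes. Let $\mathcal R$ be the number of rich nodes in $K$.

Conditions (1) have two consequences.

- An unmarked hub earns at least $M-10-h$. This exceeds by at least one the payoff of each defecting neighbor that is not rich.
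- A cooperating connector that is outside $\Gamma(A)$, or private to a free hub, earns at least $j-1-h$. This exceeds by at least one the payoff of each outer defector that is not rich.

An *accident* is a change from cooperation to defection of either of two kinds: at a node of $K\setminus(A\cup\Gamma(A))$, or at a private connector that copies a node other than its free hub. Each rich node is adjacent to at most $C$ such nodes. Hence accidents have total rate at most

$$
(C\mathcal R+o(n))/k. \tag{11}
$$

To control $\mathcal R$, we use

$$
J=-\sum_{v\in K\setminus\mathcal C}2^{-q_v}.
$$

This function increases, by at most $C$, in two ways. First, a defector in $K$ may become a cooperator. The total rate is at most $k^{-1}\sum_{v\in K}d_{\mathcal C}(v)\le Cn/k$.

Second, an outer neighbor of a defector in $K$ may become a cooperator. If it copies a node of $K^+$, it belongs to $Y_2$, and the total rate is at most $C|Y_2|/k=O(xn)$. If it copies an outer node, the total rate is at most $|W|+3nk^{-3}=o(n)$.

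On the other hand, all but $(r+1)|W|=o(n)$ rich nodes of $K$ have a neighbor in $F\setminus W$. Each of them contributes at most $-2^{-q_v}/2$ to the drift. Since $\sum_vq_v\le Cn$, at most $C\eta n$ nodes have $q_v>1/\eta$. Therefore

$$
\mathcal LJ\le-2^{-1/\eta-1}(\mathcal R-C\eta n)+o(n). \tag{12}
$$

**Progress in a cell.** For a free hub $u$, let $p=0$ if its whole cell cooperates. Otherwise, let $p$ be one plus the number of its defecting private connectors. Once the rules have been applied, $p\ge1$. The value $p=1$ means that $u$ is the only defector in its cell.

Let $v$ be the first private connector of $u$ in a fixed ordering of $\Sigma$. Define

$$
Q=\lceil TM+h\rceil,\qquad c_1=\frac1{8Q(4Q)^Q},\qquad\zeta=\frac{c_1}{4M},
$$

$$
f_u=-\zeta^p-\frac{c_1}k\,\mathbf 1_{\{p=1\}}\,(4Q)^{\min(q_v,Q)}\in[-1,0].
$$

A free hub is *obstructed* if some node of its cell is rich or is adjacent to a rich outer node. There are at most $\mathcal R+o(n)$ obstructed hubs.

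**Lemma 9.** Keep the marks fixed and disregard accidents. The drift of $f_u$ is at most $C/k$ for every free hub, and at most $-c/k$ if the hub is not obstructed.

*Proof.* The value of $p$ increases only when a private connector copies $u$, which happens at rate at most $M/k$. A decrease of $q_v$ affects $f_u$ only if $q_v\le Q$. It then has rate at most $Q$ and changes $f_u$ by $O(1/k)$. This proves the first bound. Suppose now that $u$ is not obstructed.

If $p\ge2$, take a defecting private connector. It is not rich, and its other hubs are unmarked, so it copies one of them at rate at least $1/(2k)$. Since $p\le M+1$, the drift is at most

$$
\frac1k\Big(-\frac12(1-\zeta)\zeta^{p-1}+M\zeta^p\Big)\le-\frac{\zeta^M}{4k}.
$$

If $p=1$, increases of $p$ contribute at most $(M/k)(\zeta+O(1/k))\le c_1/(2k)$. We show that the other transitions contribute at most $-c_1/k$.

When $q_v<Q$, the connector $v$ has at least $k-j-Q$ outer defecting neighbors, none of them rich. Hence $q_v$ increases at rate at least $1/2$ and decreases at rate at most $Q$. The contribution is at most

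$$
-\frac{c_1}k(4Q)^{q_v}\Big(\frac{4Q-1}2-Q\Big)\le-\frac{c_1}k.
$$

When $q_v\ge Q$, the connector earns at least $Q-h\ge TM$. The hub is not rich, so it earns at most $TM$. It therefore copies $v$ at rate at least $1/(2k)$, which lowers $f_u$ by at least $1/2$. Decreases of $q_v$ contribute at most $c_1Q(4Q)^Q/k=1/(8k)$. The sum is at most $-1/(8k)\le-c_1/k$. ∎

We combine these quantities into

$$
\Phi=\Phi_0+\frac1{2jM}\sum_{u\text{ free}}f_u+\frac\Lambda kJ,
$$

where $\Lambda$ will not depend on $k$. Marking or unmarking a hub affects at most $jM$ terms of the sum, and changes the middle term by at most $1/2$. Thus (R2) and (R3) lower $\Phi$, while (R1) raises it by at most $11$. Rule (R1) is used only after an accident.

Ignoring the decreases due to (R2) and (R3), Lemma 9 and (11) give

$$
k\,\mathcal L\Phi\le-c\,n_f+C_2\mathcal R+o(n)+\Lambda\,\mathcal LJ,
$$

with $C_2$ depending only on $T$ and $h$. Take $\Lambda=2^{1/\eta+1}C_2$. By (10) and (12), under (7) and for $|A|\le\varepsilon_0n$,

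$$
k\,\mathcal L\Phi\le-c|A|+C\eta n+o(n),\qquad7|A|-o(n)\le\Phi\le10|A|. \tag{13}
$$

### D. Lifetime of the metastable states

Put $\varepsilon=\min\{\varepsilon_0,1/(100(M+1))\}$ and $\nu_i=100^{-i}\nu$. Let $\tau$ be the first time at which $\xi$ is atypical, or $\Phi>\varepsilon n$, or $\psi_i>\nu_i$ for some $i$.

The set $A$ changes one hub at a time, and the rules raise $\Phi$ by at most $11$ per transition. By (13), $|A|\le\varepsilon n/6$ before $\tau$. The core then contains at most $(M+1)|A|\le n/100$ defectors. Also $|X|\le\psi_0/2\le\nu/2$. Hence (7) holds before $\tau$.

If $\psi_i\ge\nu_i/2$ before $\tau$, Lemma 8 gives

$$
\mathcal L\Psi_i\le-\nu_i/8+\nu_i/20+O(x\nu)\le-\nu_i/20.
$$

If $\Phi\ge\varepsilon n/2$ before $\tau$, then $|A|\ge\varepsilon n/20$. We now choose $\eta$ small enough, in terms of $T$ and $h$, that (13) gives $\mathcal L\Phi\le-c\varepsilon n/k$ in this case, and that initially $\Phi\le10|A_0|\le\varepsilon n/2$.

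Initially all $\Psi_i$ vanish. Lemma 6, applied to $\Phi$ and to each $\Psi_i$, together with Lemma 7, shows that $\tau>e^{c'N}$ with probability at least $1-e^{-c'N}$. The constant is uniform in $\theta\le\theta_1$ and in the choice of the core.

Before $\tau$, we have $|\mathcal C\cap K|\ge0.99n$ and $|\mathcal C|\le|K^+|+|\xi|+|X|\le4n$. For any other core $K'$,

$$
|\mathcal C\cap K'|\le n/2+6\eta n+n/10+|X|\le2n/3.
$$

This proves Theorem 1. ∎

## V. Extinction of cooperation

We now prove Theorem 2, using only (N1) and the last two cases of (N2).

In each case we find a function $V\ge|\mathcal C|$, vanishing at $\mathcal C=\emptyset$, with $\mathcal LV\le-c'V$ while $V\le a'N$, and with initial value at most $aN$ for some $a<a'$. By Lemma 6, $V$ stays below $a'N$ for an exponential time. Up to that exit, its expectation decays as $e^{-c't}$. Markov's inequality at $t=(2/c')\ln N$ then gives quick extinction.

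Consider an edge between a cooperator with $m$ cooperating neighbors and a defector with $b$. Their payoff difference is $\Delta=kS+(1-S)m-Tb$. Summing over such discordant edges,

$$
\mathcal L|\mathcal C|=\frac1k\sum\tanh(\beta\Delta/2),
$$

where $\tanh$ is read as the sign function at $\theta=0$. If $\Delta\le D-D_0$ with $D\ge0$ and $D_0>0$, then

$$
\tanh(\beta\Delta/2)\le\tanh(\beta D_0/4)\,(4D/D_0-1). \tag{14}
$$

For $D\le D_0/2$ this follows from monotonicity. For $D>D_0/2$, concavity bounds the left side by $(2D/D_0)\tanh(\beta D_0/4)$, which suffices.

We write $E=e(\mathcal C)$. By (N1),

$$
\sum_v\big(d_{\mathcal C}(v)-k\rho\big)^2\le4k|\mathcal C|. \tag{15}
$$

Moreover, for $\rho\le0.95$ there are at least $(k-2\sqrt k)(1-\rho)|\mathcal C|\ge k|\mathcal C|/40$ discordant edges.

### A. Small densities

For part (a), take $V=|\mathcal C|$ and $a'=k^{-2}$. By (N2), the average of $m$ over cooperators is at most $6$. Since $\Delta\le2m-h$, inequality (14) gives

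$$
\mathcal LV\le\tanh(\beta h/4)\sum_{v\in\mathcal C}\Big(1-\frac mk\Big)\Big(\frac{8m}h-1\Big)\le-\frac12\tanh(\beta h/4)\,V.
$$

For part (b), we have $\beta\le1/(24\ln k)$. Take $V=|\mathcal C|+24\beta E$ and $a'=1/k$. By (N2), $V\le2|\mathcal C|$ when $\rho\le1/k$, so we may take $a=1/(2k)$. For large $k$, we have $\tanh(\beta\Delta/2)\le\beta(m-h/4)$, and therefore

$$
\mathcal L|\mathcal C|\le\beta\,(3E-h|\mathcal C|/4).
$$

By (15), new cooperators increase $E$ at total rate at most $k^{-1}\sum_vd_{\mathcal C}(v)^2\le5|\mathcal C|$.

At most $E/(2\ln k)$ cooperators have $m>4\ln k$, and by (N2) they span at most $E/2$ edges. Every other cooperator has $\beta\Delta\le1/3$ on all its discordant edges, so it turns into a defector at rate at least $1/3$. Hence $\mathcal LE\le5|\mathcal C|-E/6$. Since $h\ge500$,

$$
\mathcal LV\le-\beta(|\mathcal C|+E)\le-\beta V.
$$

### B. The Prisoner's Dilemma

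For part (c), take $V=|\mathcal C|+\lambda E$ with $\lambda=\beta(1-S)$, and $a'=0.95$. For small $\beta$ we may take $a=0.92$. Let $\varphi=1/(1+e^{-\beta\Delta})$. Each discordant edge contributes to $k\,\mathcal LV$ the amount

$$
\varphi(1+\lambda b)-(1-\varphi)(1+\lambda m)=\frac\beta2\big[S(k-b)-(T-1)b\big]+O_k(\beta^2).
$$

Since $1\le b\le k$, this is at most $-\beta(T-1)/4$ for small $\beta$. There are at least $k|\mathcal C|/40$ such edges, so $\mathcal LV\le-c'V$.

For part (d), take $V=|\mathcal C|$ and $a'=0.95$. We have $\Delta\le m-b-|S|(k-m)\le D-D_0$, where

$$
D=2|m-k\rho|+\max(k\rho-b,0),\qquad D_0=|S|k/20.
$$

By (15) and the Cauchy–Schwarz inequality, each of $|m-k\rho|$ and $\max(k\rho-b,0)$ sums to at most $2k^{3/2}|\mathcal C|$ over discordant edges. For the second, we also use $\sum_vd_{\mathcal C}(v)^2\le k^2|\mathcal C|$. The average of $D$ is therefore at most $240\sqrt k\le D_0/8$. Inequality (14) gives $\mathcal LV\le-\tanh(\beta D_0/4)\,V/80$. This completes the proof of Theorem 2. ∎

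### C. Discontinuity of the transition

Theorem 1 gives $\rho^*\ge\delta/2$ for $\theta\le\theta_1$, and Theorem 2(c) gives $\rho^*=0$ for $\theta\ge\theta_2$.

Suppose that a positive density is sustained until time $e^{c'N}$. By Theorem 2(a) and the strong Markov property, the probability of reaching $\rho\le1/(2k^2)$ before time $e^{c'N}/2$ tends to zero. Hence $1/(2k^2)$ is sustainable as well. Thus $\rho^*$ vanishes above $\theta_c$, and is at least $1/(2k^2)$ at $\theta_c$ or at points arbitrarily close below it. This proves Corollary 3. ∎

## VI. Conclusion

For $0<T<(1+\sqrt5)/2$ and $S=-h/k$, with $h$ and then $k$ large, we have shown that Fermi imitation on a random regular network has exponentially many metastable states at low temperature. Each consists of a core of cooperators that repairs itself, together with a fluctuating frontier. In this regime, the thermal stability suggested by the simulations of Ref. [6] holds in the thermodynamic limit. For $T>1$, the loss of cooperation with temperature is discontinuous.

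Low-noise network reciprocity in a strict Prisoner's Dilemma therefore needs neither heterogeneous degrees nor an abundance of triangles. The frontier takes part in the mechanism, since its short-lived cooperators supply the payoff with which damaged hubs are recovered.

The proof requires a very large degree and does not decide the cases $k=3$ or $S=0$. Even at $\theta=0$, we prove an exponential lifetime rather than exact confinement. We have not shown that random initial states reach the cores, that $\theta_c$ is the only transition, or that the golden ratio is the optimal bound on $T$.

## Appendix A: Proof of Lemma 4

Property (N1) follows from Friedman's theorem [14]: for every $\epsilon>0$, whp the nontrivial eigenvalues have modulus at most $2\sqrt{k-1}+\epsilon$.

For the rest, we use the configuration model, in which each node has $k$ stubs and the stubs are matched uniformly. It is simple with probability bounded away from zero, and is then uniform [15]. Statements that hold whp therefore transfer to $G$.

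**Sparsity.** Let $|U|=s\le\rho_1N$ and $t=\lceil\alpha s\rceil$. Choosing one stub from each of $t$ internal edges gives

$$
\mathbb P(e(U)\ge t)\le\binom{ks}t\Big(\frac{2s}N\Big)^t\le\Big(\frac{6ks}{\alpha N}\Big)^{\alpha s}.
$$

Hence (N2) fails with probability at most

$$
\sum_{1\le s\le\rho_1N}\Big[\frac{eN}s\Big(\frac{6ks}{\alpha N}\Big)^\alpha\Big]^s.
$$

The bracket increases with $s$. At $s=\rho_1N$, it is $O(x^\eta)$, $o(1)$, $O(1/k)$ and $ek(6/\ln k)^{\ln k}$ in the four cases, so it is at most $1/2$ for large $k$. For fixed $s$ it tends to zero as $N\to\infty$. The sum thus tends to zero.

**Neighborhoods.** Fix $U$, $Z$ and $b$, and write $Y=Y_b(U)$. We bound the probability that (N2) holds and (N3) fails for this choice.

First reveal the edges inside $U$. By (N2), at least half of its stubs remain. Their partners form a uniform subset of the outside stubs, of relative size between $c\delta$ and $C\delta$. Each outside node thus belongs to $Y$ with probability between $cx^b$ and $Cx^b$.

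These indicators are increasing functions of disjoint parts of a uniform subset. They are negatively associated and obey the Chernoff bounds [16]. Therefore $cx^bN\le|Y|\le Cx^bN$, except with probability $\exp(-cx^bN)$. The exponent satisfies $x^bN\ge x^{-1-\eta}n\gg n\ln k$.

Next reveal, one at a time, the partners of the unmatched stubs of $Z$. The set $Y$ has at least $cx^{-\eta}N$ stubs, whereas the entire exposure uses at most $6kn\le6xN$. At each step, the partner lies in $Y$ with conditional probability between $cx^b$ and $Cx^b$.

By (N2), the number of steps is between $(k|Z|-Cn)/2$ and $k|Z|$. The number of partners found in $Y$ differs from $\sum_{z\in Z}d_Y(z)$ by at most $e(Z)\le Cn$.

A binomial variable of mean $\mu$ exceeds $2\mu+t$, or falls below $\mu/2-t$, with probability at most $e^{-t}$ each. Take $t=10n\ln k$ and compare the number of partners in $Y$ with binomial variables from above and below. A union bound over $b$ and the at most $e^{7n\ln k}$ pairs $(U,Z)$ proves (N3). ∎

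## Appendix B: Existence of the cores

We again use the configuration model. Fix a set $\Sigma'$ of $\lfloor N/100\rfloor$ nodes.

**A random template.** Choose $jn/(j+M)$ hubs and $Mn/(j+M)$ connectors uniformly in $\Sigma'$. Choose $M$ stubs at each hub and $j$ at each connector, and match the two collections uniformly. The result is simple with probability at least $c$ [15].

If a set of $s$ hubs violates (4), at least $2s$ of its stubs hit a connector already hit by that set. For small $\varepsilon_0$, the probability of any violation is therefore at most

$$
\sum_{1\le s\le\varepsilon_0n}\binom ns\binom{Ms}{2s}\Big(\frac{Cs}n\Big)^{2s}\le\sum_{1\le s\le\varepsilon_0n}\Big(\frac{Cs}n\Big)^s,
$$

which tends to zero as $N\to\infty$. Let $\mu$ be the law of the resulting set of $rn$ stub pairs, conditioned on forming a template.

**Second moment.** A given set of $t$ disjoint pairs is present in the configuration model with probability $\pi_t=\prod_{i\le t}(kN-2i+1)^{-1}$. Put

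$$
\Xi=\mu\{H:H\text{ is present}\}/\pi_{rn},
$$

so that $\mathbb E\,\Xi=1$. Since $\pi_{2rn-s}/\pi_{rn}^2\le(kN)^se^{o(n)}$, we obtain

$$
\mathbb E\,\Xi^2\le e^{o(n)}\max_H\sum_{\sigma\subset H}(kN)^{|\sigma|}\,\mu\{H':H'\supset\sigma\}.
$$

Suppose that $\sigma$ consists of $s$ pairs on $v$ nodes. Its nodes must be selected, its stubs must be selected, and those stubs must be matched as prescribed. Hence

$$
\mu\{H':H'\supset\sigma\}\le C\,(C\delta)^v(C/k)^{2s}(C/n)^s.
$$

As a subgraph of $H$, the set $\sigma$ meets at least $s/M$ hubs and $s/j$ connectors. Thus $s/r\le v\le2s$, and its term in the sum is at most

$$
C^{s+1}\delta^{s/r}x^{-s}=C\,(Cx^{\eta/r})^s.
$$

It follows that $\mathbb E\,\Xi^2\le e^{o(n)}C(1+Cx^{\eta/r})^{rn}=e^{o(n)}$. Consequently, $\mathbb P(\Xi>0)\ge e^{-o(n)}$.

**Concentration.** Generate the matching by pairing positions $2i-1$ and $2i$ of a uniform permutation $\omega$ of the stubs. For a set $\mathcal B$ of permutations, define

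$$
d(\omega,\mathcal B)=\sup_{a\ge0,\ \|a\|_2=1}\ \min_{\omega'\in\mathcal B}\ \sum_{i:\,\omega_i\ne\omega'_i}a_i.
$$

Talagrand's inequality [17, Theorem 5.1] gives $\mathbb P(\mathcal B)\,\mathbb P(d(\omega,\mathcal B)\ge t)\le e^{-t^2/16}$.

Let $\mathcal B$ be the event that $\Sigma'$ contains no core. If $\Xi(\omega)>0$, some template is present and occupies $2rn$ positions of $\omega$. Every $\omega'\in\mathcal B$ differs from $\omega$ in at least $\eta n$ of these positions. Hence $d(\omega,\mathcal B)\ge\eta n/\sqrt{2rn}$, and for large $k$,

$$
\mathbb P(\mathcal B)\le\exp\Big(-\frac{\eta^2n}{32r}+o(n)\Big)\le\exp\Big(-\frac{\eta^2n}{64r}\Big).
$$

**Number of cores.** Now choose $\Sigma'$ uniformly, independently of $G$. By Markov's inequality, whp $G$ is such that $\Sigma'$ contains a core with conditional probability at least $1/2$.

Take a maximal family of cores that pairwise share fewer than $n/2$ nodes. Every core shares at least $n/2$ nodes with some member. The random set $\Sigma'$ contains at least $n/2$ nodes of a given member with probability at most $2^n100^{-n/2}=5^{-n}$. The family therefore has at least $5^n/2\ge2^n$ members. This proves Lemma 5. ∎
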